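# Generating Private Correlation Through Distributed Learning with Batched Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning reaches correlated equilibrium in time average, yet a player who studies his own history may be able to predict and exploit the others in every period. We close this gap, without a mediator, a common signal or cryptographic assumptions, when each player is told only his average payoff over windows of $k\ge 8$ periods. We give a completely uncoupled rule for all games with $n$ players, $m$ actions each and payoffs in $[0,1]$. After a time polynomial in $n,m,k,1/\delta$, no player can expect to raise his payoff in any period by more than $\sqrt{2m\ln m/k}+\delta$, even if he knows the game and conditions on his entire history. Each player needs to know only these parameters and his own index, and the reports may be noisy. In interdependent games with exact reports, a variant also comes within $\delta$ of the welfare of the efficient correlated equilibrium, in time polynomial in $m^n,k,1/\delta$. If exact payoffs are instead reported every period, then in games without payoff ties a small expected gain confines play to mixtures of approximate Nash equilibria, and can take $2^{\Omega(n)}$ periods to reach.

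## 1 Introduction

In a correlated equilibrium each player holds private information, and his action is a best response given that information [Aum74]. This paper asks whether players who see nothing but their own payoffs can create such information for themselves, and how long this takes.

Rules that use only a player's own actions and payoffs are called completely uncoupled [FY06]. One family of such rules, based on regret, drives the empirical frequency of play to the set of correlated equilibria in polynomial time [FV97, HMC00, BM07]. A second family, based on trial and error, selects Nash equilibria or efficient outcomes [You09, PY12, MYP14]. Marden [Mar13] connected the two by letting players repeat finite sequences of actions, so that the frequencies along the resulting cycle form an efficient coarse correlated equilibrium. He left open how to make the joint strategy *at a given time* an equilibrium. The difficulty is that a cycle is predictable. Borowski, Marden and Shamma [BMS15] obtain correlation at a given time from an external random signal, but that signal is seen by everyone and supplies no private information.

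The obstacle turns out to be the feedback. Without payoff ties, a player's payoff identifies the action profile. All history is then public, and best responses to correct beliefs form a Nash equilibrium. But payoffs often arrive in batches, as with a monthly bill, and the rule of [Mar13] itself evaluates only averages over sequences. An average reveals at most which profiles were played and how often. It does not reveal their order.

Consider the game of Chicken. Each player gets 6 if both yield and 0 if both dare. A player who dares alone gets 7, and the other gets 2. Suppose that payoffs are totaled every four periods, and let each player dare in one period chosen at random. A total of 18 tells them that they collided, and they try again. A total of 21 tells them that they did not, and they repeat these four periods forever. A player who dares knows that the other yields. A player who yields always assigns probability $1/3$ to the other daring, so yielding is optimal. Welfare is $21/2$ per period, the best among correlated equilibria. The best Nash equilibrium gives $28/3$.

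Our contribution is to show that batching creates private correlation in every game, and does so quickly. With windows of $O(m\log m/\epsilon^2)$ periods, a length independent of the number of players, a completely uncoupled rule reaches in polynomial time a state in which every player, in every period, is in expectation within $\epsilon$ of a best response to his true posterior. No genericity is needed, and reports may be noisy. With exact per-period reports the same goal takes exponential time in the worst case. In interdependent games with exact reports, a slower variant also attains nearly the welfare of the efficient correlated equilibrium. The guarantees concern each period's payoff. They do not cover a player who experiments now in order to profit later.

Several earlier ideas enter the construction. Imperfect monitoring as a source of correlation goes back to Lehrer [Leh91]; see also [GT07], and [AMP91] for the value of delayed information. Mediators have been replaced by private messages [Bar92], by a device making public announcements [LS97], and by cryptography [DHR00]. In these works the game and the channel are known in advance, whereas our players must discover both. Secrecy from hidden order appears in [AS83, dB89, IKOS06], private computation on incomplete networks in [DDWY93, BJLM06], and signaling through play in [HM10, BP19]. The fact that correlated equilibrium depends only on local marginals is from [KKLO03]. What is new is a search that either finds an equilibrium that the players are able to conceal, or exposes a further payoff interaction with which to conceal it. To our knowledge, no earlier rule achieves this notion of equilibrium in polynomial time in all games.

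## 2 Preliminaries

A game has agents $N=\{1,\dots,n\}$, action sets $\mathcal A_i=\{0,\dots,m-1\}$ and utilities $U_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$ and $n,m\ge2$. Smaller action sets can be padded with duplicates. Utilities extend linearly to $q\in\Delta(\mathcal A)$. Define

$$\mathrm{reg}_i(q)=\max_{\phi:\mathcal A_i\to\mathcal A_i}\sum_a q_a\big[U_i(\phi(a_i),a_{-i})-U_i(a)\big].$$

Then $q$ is a correlated equilibrium if $\mathrm{reg}_i(q)=0$ for all $i$. Let $W^*$ be the largest value of $\sum_iU_i(q)$ over correlated equilibria.

The game is repeated, with profile $a(t)$ in period $t=1,2,\dots$. Periods are divided into consecutive *windows* of $k$ *slots*. The *type* of a window is the empirical distribution $\tau$ of its $k$ profiles. At the end of the window each agent $i$ receives a *report* in $[0,1]$ with mean $U_i(\tau)$, and he receives no other feedback. Given the past and all of the agents' random choices, the law of the vector of reports depends only on $\tau$. This covers averages of payoffs with independent noise across periods. Reports are *exact* if they equal $U_i(\tau)$.

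Each agent has a private random seed $\omega_i$, and the seeds are independent. Under a *completely uncoupled* rule, $a_i(t)$ is a function of $\omega_i$ and the reports that $i$ received before $t$. The function may depend on $i,t,n,m,k$ and an accuracy parameter, but not on the utilities.

Let $\mathcal F_i(t)$ be the $\sigma$-field generated by $\omega_i$ and these reports. Agent $i$'s *conditional regret* is

$$R_i(t)=\mathbf E\Big[\max_{\beta\in\mathcal A_i}\mathbf E\big[U_i(\beta,a_{-i}(t))\mid\mathcal F_i(t)\big]-U_i(a(t))\Big].\tag{1}$$

Expectations are taken under the true law of play. Thus (1) credits the agent with perfect recall, unlimited computation, and knowledge of the game and of everyone's rule. If every $R_i(t)$ is zero, period $t$ is a correlated equilibrium whose signals are the agents' own histories.

Since $a_i(t)$ is $\mathcal F_i(t)$-measurable, the law $q$ of $a(t)$ satisfies $\mathrm{reg}_i(q)\le R_i(t)$. A coarse correlated equilibrium that is not a correlated equilibrium therefore cannot be sustained in this sense, and $W^*$ is the appropriate benchmark.

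## 3 Algorithm Description

Fix $k\ge8$ and $\delta\in(0,1)$. Informally, the rule works as follows.

- Agents look for pairs whose actions interact in someone's payoff. Such an interaction serves both to send messages and to compute on private inputs.
- Agents who can all hear one another form a group. In the *search phase*, the groups run a no-regret algorithm one after another, and each obtains a public table of profiles.
- Each table is replaced by a "glued" distribution that the group can sample in secret. A test checks whether this has changed anyone's incentives. If it has, the test tends to reveal a new interaction, and the next epoch of the search uses it.
- In the *dealing phase*, the agents draw $k$ independent profiles. Each agent learns only his own coordinates.
- In the *playing phase*, they repeat these $k$ profiles forever.

All steps follow a schedule fixed in advance. An agent can therefore take part in a step without knowing who is listening.

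### 3.1 Notation

Set

$$\theta=\frac{\delta}{32n^2},\qquad \gamma=\frac{\theta}{16k},\qquad M=\lceil 16n^{10}/\delta\rceil .$$

Two further integers, $T$ and $\Lambda$, are fixed in Section 4.1.

**Measurements.** To *measure* a window, the agents play it $\Lambda$ times and each averages his reports. To measure a profile, they measure the window having that profile in every slot.

**Squares and links.** The *library* is a list of profiles, initially empty, of which each agent knows his own coordinates. A *square* $Q$ on a pair of agents $\{u,v\}$ consists of a library profile $b$, called its base, an action $\alpha$ of $u$ and an action $\beta$ of $v$. For an agent $l$, let

$$D_l(Q)=U_l(\alpha,\beta,b_{-uv})-U_l(\alpha,b_{-u})-U_l(\beta,b_{-v})+U_l(b).$$

To *probe* $b$, the agents measure these four corners for every square based at $b$. If $l$'s estimate of $|D_l(Q)|$ is at least $\theta$, he records the *link* $(l,\{u,v\})$, unless he has it already. He remembers the position of $Q$ in the schedule as its *witness*. We allow $l\in\{u,v\}$. There are at most $n^3$ links.

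**Groups.** A link $(l,\{u,v\})$ gives arcs $u\to l$ and $v\to l$. The *ancestors* of $i$ are the agents from whom $i$ can be reached, including $i$. A *group* is a strongly connected component. A group $S$ whose members have $d$ ancestors has *stage* $n(d-1)+\min S\in\{1,\dots,n^2\}$. Distinct groups have distinct stages, and an arc between groups leads to a later stage.

The undirected graph $\Gamma_S$ has vertex set $S$. Two members $u,v$ are adjacent if some member of $S$ has a link on $\{u,v\}$.

**Gluing.** The *blocks* of $\Gamma_S$ are its maximal 2-connected subgraphs, its bridges and its isolated vertices. Two blocks share at most one vertex, and every cycle lies in a block. Order the blocks so that each meets the union of its predecessors in at most one vertex. That vertex is the block's *anchor*. If there is none, the anchor is the block's least member.

A *table* for $S$ is a list $x(1),\dots,x(T)$ of joint actions of $S$. Let $\nu_S$ be its empirical distribution. The *glued distribution* $\mu_S$ is obtained by treating the blocks in order, as follows. Let $B$ be the current block and $u$ its anchor.

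1. If $u$ has no action yet, draw $a_u$ from his marginal under $\nu_S$.
2. Draw $J$ uniformly from $F=\{\rho:x_u(\rho)=a_u\}$, and set $a_w=x_w(J)$ for $w\in B$.

By induction, each anchor's action has its $\nu_S$-marginal. Hence

$$\mu_S\text{ and }\nu_S\text{ have the same marginal on every block.}\tag{2}$$

All orders and paths used below are chosen by a fixed convention, so agents who know $\Gamma_S$ agree on them.

### 3.2 Formal Algorithm Description

We first define three routines and then the three phases.

**Gate.** A gate for the ordered pair $(u,v)$ has private inputs $z\in\{0,1\}^4$, held by $u$, and $e\in\{1,2,3,4\}$, held by $v$. Its *output* is $z_e$. For every square $(b,\alpha,\beta)$ on $\{u,v\}$ in the library, the agents measure the window in which everyone plays $b$, with two exceptions:

- For $s=1,\dots,4$, agent $u$ plays $\alpha$ in slot $s$ if $z_s=1$, and in slot $4+s$ if $z_s=0$.
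- Agent $v$ plays $\beta$ in slot $e$.

They then measure it again with $z=0$. An agent with a link on $\{u,v\}$ compares the two measurements for his witness. He decodes 1 if they differ by more than $\theta/(4k)$, and 0 otherwise. A *round* consists of one gate for each ordered pair, with default inputs $z=0$, $e=1$.

**Announcement.** Agent $u$ sends a bit by putting it in all four entries of $z$ in each gate $(u,\cdot)$ of a round. This reaches every $l$ with an arc $u\to l$. In an announcement each agent starts with a message of a fixed polynomial length. The agents then send all the messages they hold, $n$ times in succession. Each agent thereby receives the messages of all his ancestors.

**Private evaluation.** Let $uv$ be an edge of $\Gamma_S$. Suppose that $u$ holds bits $f_1,\dots,f_Z$ and $v$ holds $e\in\{1,\dots,Z\}$. Agent $v$ draws *masks* $c_1,\dots,c_Z\in\{0,1\}$, uniformly subject to even parity. The pair then runs $Z$ gates. In gate $s$, the four entries of $u$ are $df_s\oplus c$ for $(d,c)\in\{0,1\}^2$, and $v$ selects the entry $(\mathbf 1[s=e],c_s)$. A member of $S$ with a link on $\{u,v\}$ announces each output. The parity of the outputs is $f_e$.

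Applying this to each binary digit, the group can learn the value of any function into $\mathbb Z_m$ of $u$'s data and $v$'s index $e$.

**Search phase.** There are $M$ epochs. Each has three steps.

*Step 1 (Groups).* The agents announce their links. Each can then compute his ancestors, his group $S$, its stage and $\Gamma_S$. These stay fixed until the next epoch.

*Step 2 (Learning).* For $\sigma=1,\dots,n^2$, let $S$ be the group of stage $\sigma$, if there is one. For $\rho=1,\dots,T$, form a profile as follows.

- Each earlier group $S'$ uses a fresh sample from $\mu_{S'}$, drawn and announced by its least member.
- Each $i\in S$ draws $x_i(\rho)$ from the mixed action $\pi_i(\rho)$ of his swap-regret algorithm, specified in Lemma 2.
- All other agents use action 0.

For every agent $i$ and action $\alpha$, the agents measure this profile with $i$'s action replaced by $\alpha$. Each $i\in S$ gives his algorithm the $m$ values measured for his own replacements. After row $T$ the members of $S$ announce their columns. This determines $\nu_S$ and $\mu_S$.

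Let $\mu=\bigotimes_S\mu_S$. Let $\nu^\sigma$ be the distribution under which the groups act independently, with earlier groups using $\mu_{S'}$, the group of stage $\sigma$ using $\nu_S$, and later groups playing 0.

*Step 3 (Test).* For each $\sigma$, draw one *test profile* from $\mu$ and one from $\nu^\sigma$. Each group's part is drawn and announced by its least member. For each $\sigma$ and each agent $i$, every agent $j\ne i$ computes his *rank*:

- It is $0$ if his stage is less than $\sigma$.
- It is $cn+j$ if $i$ and $j$ belong to the group $S$ of stage $\sigma$, and $j$ lies in the $c$-th block of $\Gamma_S$ containing $i$.
- It is $n^2+j$ otherwise.

For each such $\sigma$ and $i$, each of the two test profiles $y$, each action $\alpha$, and all integers $0\le h_1\le h_2\le h_3\le n^2+n$, add the following profile to the library. Agent $i$ plays $\alpha$. Agent $j\neq i$ plays $y_j$ if his rank lies in $[0,h_1]\cup(h_2,h_3]$, and plays 0 otherwise. Probe all profiles added in this epoch.

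**Dealing phase.** Use the groups and tables of epoch $M$. Each group carries out the gluing procedure $k$ times, with fresh randomness, in the following way. An anchor without an action draws it privately. For a block $B$ with at least two members, let $u$ be its anchor and $v$ a neighbor of $u$ in $B$. Arithmetic on actions and pads is modulo $m$.

1. *Index.* Agents $u$ and $v$ privately draw $\xi_u$ and $\xi_v$ uniformly from $[0,1)$. Number the elements of $F$ from 0, and let $J$ be element
$$\big(\lfloor |F|\xi_u\rfloor+\lfloor |F|\xi_v\rfloor\big)\bmod |F|.$$
Nobody is told $J$.
2. *Pads.* For $w\in B\setminus\{u,v\}$, Menger's theorem gives a path in $B$ from $w$ to $u$ and a path in $B$ from $w$ to $v$ that share only $w$. On each path, every vertex draws a uniform element of $\mathbb Z_m$, and the difference across each edge is privately evaluated. Everyone on the path can then compute $w$'s element. Call this element $p_w$ for the path to $u$, and $p'_w$ for the path to $v$. For $w=v$, set $p_v=0$ and let $v$ draw $p'_v$ uniformly.
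3. *Delivery.* For each $w\in B\setminus\{u\}$, agents $u$ and $v$ privately evaluate $o_w=x_w(J)+p_w+p'_w$. Agent $w$ subtracts his pads to obtain $a_w$.

In the delivery step, $v$'s index consists of $p'_w$ and the vector $(\lfloor f\xi_v\rfloor)_{f\le T}$. This vector changes only at fractions with denominator at most $T$, so the index has at most $mT^2$ values. The phase therefore needs polynomially many rounds. Groups that finish early use default inputs until a common deadline.

**Playing phase.** Let $a^1,\dots,a^k$ be the dealt profiles. In slot $s$ of every later window, agent $i$ plays $a_i^s$.

If a decoding error ever leaves an agent's instructions undefined, he plays 0.

## 4 Main Results

**Theorem 1.** *Let $k\ge8$ and $\delta\in(0,1)$. There is a time $t_0\le\mathrm{poly}(n,m,k,1/\delta)$ such that, in every game and for all reports satisfying the assumptions of Section 2, the rule above gives*

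$$R_i(t)\le\sqrt{\frac{2m\ln m}{k}}+\delta\qquad\text{for all }i\in N\text{ and all }t>t_0.$$

To select the efficient equilibrium we use the condition of [You09] that is also assumed in [Mar13].

**Definition 1 (Interdependence).** A game is *interdependent* if, at every profile, each nonempty proper set of agents can change the payoff of some agent outside the set by changing its own actions.

**Theorem 2.** *Let $k\ge8$ and $\delta\in(0,1)$, and suppose that reports are exact. There are a completely uncoupled rule and a time $t_0\le\mathrm{poly}(m^n,k,1/\delta)$ such that, in every interdependent game and for all $t>t_0$,*

$$\max_iR_i(t)\le\sqrt{\frac{2m\ln m}{k}}+\delta\qquad\text{and}\qquad\mathbf E\sum_iU_i(a(t))\ge W^*-\delta.$$

The dependence on $m^n$ is unavoidable here. Take a common-interest game with distinct payoffs below $1/2$, and raise the payoff of one uniformly random profile to 1. Any rule plays that profile by time $t$ with probability at most $t/m^n$.

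The last result shows what happens without batching. Say that a game has *no ties* if every $U_i$ is injective.

**Theorem 3.** *Suppose that $k=1$ and reports are exact.*

*(a) In a game with no ties, for every completely uncoupled rule and every $t$, there is a random product distribution $\pi$ such that $a(t)$ has law $\mathbf E\pi$ and $R_i(t)=\mathbf E\,\mathrm{reg}_i(\pi)$ for all $i$. Consequently, as conditional regrets tend to zero, the law of play approaches the convex hull of the Nash equilibria.*

*(b) There are constants $\epsilon_0,c>0$ such that the following holds for all large $n$. If a completely uncoupled rule and a time $t$ satisfy $\max_iR_i(t)\le\epsilon_0$ in every $n$-agent two-action game with no ties, then $t\ge2^{cn}$.*

Part (a) is a familiar consequence of perfect monitoring, and part (b) follows from it and the lower bound of [BR16]. Now apply Theorem 1 with $m=2$, $\delta=\epsilon_0/2$ and a sufficiently large constant $k$. On the same games and at the same accuracy, reporting payoffs once every $k$ periods reduces the time to equilibrium from exponential in $n$ to polynomial in $n$.

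### 4.1 Proof of Theorem 1

The swap-regret algorithm of Lemma 2 comes with an absolute constant $C$. Let $T$ be the least integer with

$$Cm\sqrt{\ln m/T}+2\sqrt{2m\ln m/T}\le\delta/8 .$$

The first two phases contain a fixed number $K$ of measurements. This number is polynomial in $n,m,k,1/\delta$ and does not depend on $\Lambda$. Set $\Lambda=\lceil\gamma^{-2}\ln(16nK/\delta)\rceil$ and $t_0=k\Lambda K$.

Define the *ideal process* by replacing any measured value that errs by more than $\gamma$ with the true value. By Hoeffding's inequality, the real and ideal processes can be coupled to agree forever with probability at least $1-\delta/8$. The quantity $R_i(t)$ is the supremum, over functions of $i$'s seed and reports, of an expected gain lying in $[-1,1]$. It therefore suffices to bound this gain in the ideal process and add $\delta/4$. All lemmas below concern the ideal process.

**Lemma 1.** *(i) After a square $Q$ on $\{u,v\}$ with $|D_l(Q)|\ge2\theta$ is probed, agent $l$ has a link on $\{u,v\}$. (ii) An agent with a link on $\{u,v\}$ decodes every gate on that pair correctly. (iii) The types of a gate's windows depend on its inputs only through its output.*

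*Proof.* An estimate of $D_l(Q)$ errs by at most $4\gamma<\theta/2$. This gives (i), and shows that every witness has $|D_l(Q)|\ge\theta/2$.

In a gate window, consider the four corners at which both agents switch, only $v$ switches, only $u$ switches, and neither switches. They occur respectively

$$z_e,\qquad 1-z_e,\qquad 4-z_e,\qquad k-5+z_e$$

times. This gives (iii). It also shows that the true values of $l$'s two measurements differ by $z_eD_l(Q)/k$. The measured difference errs by at most $2\gamma=\theta/(8k)$, which gives (ii). ∎

Thus announcements and private evaluations are always correct.

**Lemma 2.** *In any epoch, if $\sigma$ is the stage of agent $i$, then $\mathbf E\,\mathrm{reg}_i(\nu^\sigma)\le\delta/4$.*

*Proof.* We use the algorithm of Blum and Mansour [BM07]. It chooses $\pi(\rho)$ from the earlier payoff vectors. For every sequence $\hat u(\rho)\in[0,1]^m$ and every $\phi$, it guarantees

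$$\sum_{\rho\le T}\sum_\alpha\pi_\alpha(\rho)\big[\hat u_{\phi(\alpha)}(\rho)-\hat u_\alpha(\rho)\big]\le Cm\sqrt{T\ln m}.$$

Let $u_\alpha(\rho)$ be $i$'s true payoff when he substitutes $\alpha$ in row $\rho$. It is within $\gamma$ of his measured value $\hat u_\alpha(\rho)$. Let $\bar u_\alpha(\rho)$ be its expectation over the earlier groups' fresh samples. The gain from $\phi$ under $\nu^\sigma$ is the average over $\rho$ of $\bar u_{\phi(x_i(\rho))}(\rho)-\bar u_{x_i(\rho)}(\rho)$. Consider

$$\bar u_{\phi(x_i(\rho))}(\rho)-\bar u_{x_i(\rho)}(\rho)-\sum_\alpha\pi_\alpha(\rho)\big[u_{\phi(\alpha)}(\rho)-u_\alpha(\rho)\big].$$

This has absolute value at most 2. It has mean zero given the past and the current choices of the other members of $i$'s group. By the exponential moment bound for martingales, the expected maximum of its average over the $m^m$ maps $\phi$ is at most $2\sqrt{2m\ln m/T}$. Hence $\mathbf E\,\mathrm{reg}_i(\nu^\sigma)\le\delta/8+2\gamma\le\delta/4$. ∎

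The next lemma is the central step. Gluing and the learning of later groups can spoil an agent's incentives only to the extent that the test finds new links.

**Lemma 3.** *In any epoch and for every agent $i$,*

$$\mathbf E\,\mathrm{reg}_i(\mu)\le\delta/2+4n\Pr[\text{a new link is recorded in this epoch}].$$

*Proof.* Condition on the history up to the end of Step 2. Let $S$ be $i$'s group, $\sigma$ its stage, and $P$ the set of agents of earlier stages. Put $W=N\setminus(P\cup\{i\})$. Let $C_1,\dots,C_d$ be the blocks of $\Gamma_S$ containing $i$, each with $i$ removed, and let $C_0$ be the rest of $W$. Ranks order $W$ as $C_1,\dots,C_d,C_0$.

Two kinds of links are absent at this point.

- *Agent $i$ has no link on $\{i,j\}$ for $j\in C_0$.* Such a link gives an arc $j\to i$. Since $j\notin P$, this forces $j\in S$. Then $ij$ is an edge of $\Gamma_S$, so $j$ shares a block with $i$, a contradiction.
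- *Agent $i$ has no link on $\{j,j'\}$ for $j\in C_c$, $j'\in C_{c'}$ and $1\le c<c'$.* The edge $jj'$ would close a cycle through two different blocks.

Given a profile $y$ and $X\subseteq W$, let $y[X]$ be the joint action of the agents other than $i$ in which $P\cup X$ follows $y$ and the rest play 0. For actions $\alpha,\beta$ of $i$, define

$$g(X)=U_i(\beta,y[X])-U_i(\alpha,y[X]),\qquad \hat g=g(\emptyset)+\sum_{c=1}^d\big(g(C_c)-g(\emptyset)\big).$$

Call $y$ *good* if $|g(W)-\hat g|\le4n^2\theta$ for all $\alpha,\beta$, and *bad* otherwise. We claim that if no new link is recorded, then both test profiles for stage $\sigma$ are good. Let $y$ be one of them, and write $C_{\le c}=C_1\cup\dots\cup C_c$, with $C_{\le0}=\emptyset$.

First pass from $C_{\le d}$ to $W$ by adding the members $j$ of $C_0$ in rank order. Each increment $g(X\cup\{j\})-g(X)$ equals $D_i(Q)$ for a square on $\{i,j\}$ based at $(\alpha,y[X])$. Since $X$ is an initial segment of the order, this base was probed. By Lemma 1(i), the increment has absolute value less than $2\theta$. Hence $|g(W)-g(C_{\le d})|\le2n\theta$.

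Next,

$$g(C_{\le d})-\hat g=\sum_{c=1}^d\big[g(C_{\le c})-g(C_{\le c-1})-g(C_c)+g(\emptyset)\big].$$

The $c$-th bracket telescopes into the sum, over $j\in C_{\le c-1}$ and $j'\in C_c$, of

$$g(X\cup\{j,j'\})-g(X\cup\{j\})-g(X\cup\{j'\})+g(X).$$

Here $X$ consists of the members of $C_{\le c-1}$ that precede $j$ and the members of $C_c$ that precede $j'$. Each such term is the difference of two values $D_i(Q)$, for squares on $\{j,j'\}$ based at $(\beta,y[X])$ and $(\alpha,y[X])$. Since $X$ is an initial segment together with an interval, both bases were probed. Each term is therefore less than $4\theta$ in absolute value. There are at most $n^2/2$ terms in all, so $|g(W)-\hat g|\le2n\theta+2n^2\theta\le4n^2\theta$. This proves the claim.

It follows that $\mu(\text{bad})$ and $\nu^\sigma(\text{bad})$ are each at most the conditional probability of a new link.

Now fix $\phi$. Let $G(y)$ and $\hat G(y)$ denote $g(W)$ and $\hat g$ with $\alpha=y_i$ and $\beta=\phi(y_i)$. Then $G(y)$ is $i$'s gain from $\phi$ at $y$. Each term of $\hat G$ depends only on $y_P$ and on the coordinates in one block containing $i$. Under both $\mu$ and $\nu^\sigma$, the vector $y_P$ has the same law and is independent of $y_S$. So (2) gives $\mathbf E_\mu\hat G=\mathbf E_{\nu^\sigma}\hat G$. Since $|G-\hat G|\le2n$ everywhere,

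$$\mathbf E_\mu G\le\mathbf E_{\nu^\sigma}G+8n^2\theta+2n\big(\mu(\text{bad})+\nu^\sigma(\text{bad})\big).$$

Maximize over $\phi$, take expectations, and use Lemma 2 and $8n^2\theta=\delta/4$. ∎

The agents may be unable to agree that the search is over. The next lemma shows that they need not do so.

**Lemma 4.** *A new link is recorded in epoch $M$ with probability at most $n^9/M$.*

*Proof.* Old library profiles and witnesses are used only for communication, which is free of error. Everything else in an epoch is generated from the current set of links and fresh randomness, by a procedure that does not depend on the epoch's number. The set of links is therefore a time-homogeneous Markov chain. It only grows, so it has at most $L=n^3$ jumps.

Condition on the sequence of distinct states visited. The waiting times $H_1,H_2,\dots$ between jumps are then independent and geometric. A jump at time $M$ means that $H_1+\dots+H_j=M$ for some $j\le L$, and then $H_l\ge M/L$ for some $l\le j$. Given the other waiting times, this event prescribes one value $h\ge M/L$ for $H_l$. A geometric variable has nonincreasing probabilities, so it takes the value $h$ with probability at most $1/h\le L/M$. Summing over $(j,l)$ gives $L^3/M$. ∎

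By Lemmas 3 and 4, the distribution $\mu$ of epoch $M$ satisfies

$$\mathbf E\,\mathrm{reg}_i(\mu)\le3\delta/4.\tag{3}$$

Let $\mathcal H$ be the complete history of the search phase, including every agent's random choices and reports. Write $Y=(a^1,\dots,a^k)$ and $Y_i=(a_i^1,\dots,a_i^k)$. Let $V_i$ consist of the part of $i$'s seed not used in the search, together with the outputs of all gates in the dealing phase.

**Lemma 5.** *Given $\mathcal H$, the profiles $a^1,\dots,a^k$ are independent with law $\mu$. Moreover, $V_i$ and $Y$ are conditionally independent given $(\mathcal H,Y_i)$.*

*Proof.* Condition on $\mathcal H$. Each index $J$ is uniform on $F$ given everything drawn before it. This proves the first statement.

For the second, gates used in announcements only repeat earlier outputs and can be ignored. In a private evaluation of $f_e$, the gate outputs form a uniform string of parity $f_e$, whatever the inputs. Agent $v$ also knows the masks, but given the masks the outputs are determined by $e$ and $f_e$. So every agent could generate his view of the evaluation from his own input, the value $f_e$ and independent randomness. Later steps use only the value. We may therefore assume that each evaluation reveals its value and nothing else.

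Consider one block $B$ in one draw, and condition on all earlier random choices. The index $J$ is independent of $\xi_u$, and it is separately independent of $\xi_v$. Agent $i$ knows at most one of the two. On each path, the revealed differences are uniform and independent of the pad, and together with the pad they determine all elements drawn on that path. Thus $i$'s new data amount to:

- at most one of $\xi_u,\xi_v$;
- the revealed differences;
- the pads of the paths on which he lies, and $p'_v$ if $i=v$;
- the values $o_w$.

For each $w\in B\setminus\{u,i\}$, one of the two pads is uniform and is not on this list. If $w\ne v$, this is because the two paths share only $w$. If $w=v$, it is because only $v$ knows $p'_v$. These values $o_w$ are therefore uniform, mutually independent, and independent of $J$ and the other items. If $i\in B\setminus\{u\}$, the remaining value is $o_i=a_i+p_i+p'_i$.

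Hence the law of $i$'s new data, given $J$ and all earlier choices, depends at most on $a_i$. Later blocks use fresh randomness and depend on this block only through the actions it assigns. So, given all the indices and the anchors' initial draws, $i$'s data from different blocks are independent, with laws that depend only on $Y_i$. The randomness with which an anchor draws his own action is independent of everything else given that action. This proves the lemma. ∎

We can now finish the proof. Let $\tau$ be the type of $Y$. By Lemma 1(iii), the type of every window after the search is determined by $(\mathcal H,V_i,\tau)$. The reports for these windows therefore carry no further information about $Y$. By Lemma 5, neither does $V_i$ once $(\mathcal H,Y_i,\tau)$ is given. Thus any function of $i$'s seed and reports does no better than the best response given $(\mathcal H,Y_i,\tau)$.

Given $\mathcal H$, all orderings of a type are equally likely. Given $(\mathcal H,Y_i,\tau)$, the table $Y$ is therefore uniform over the orderings of $\tau$ whose $i$-th column is $Y_i$. In particular, $a^s_{-i}$ has conditional law $\tau(\cdot\mid a^s_i)$. Also, $a^s$ has law $\tau$ given $\tau$. So in every period of the playing phase the best expected gain is at most $\mathbf E\,\mathrm{reg}_i(\tau)$.

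Finally, $\tau$ is the empirical distribution of $k$ independent draws from $\mu$, and each of the $m^m$ gain functions takes values in $[-1,1]$. Hoeffding's lemma gives

$$\mathbf E\,\mathrm{reg}_i(\tau)\le\mathbf E\,\mathrm{reg}_i(\mu)+\sqrt{2m\ln m/k}.\tag{4}$$

Combining (3), (4) and the coupling error $\delta/4$ proves Theorem 1. ∎

### 4.2 Proof of Theorem 2

We replace the search phase and keep the other two phases. Since reports are exact, take $\Lambda=1$. The library is all of $\mathcal A$, in a fixed order, and probing it tells each agent his utility function. Agent $l$ records a link whenever $D_l(Q)\ne0$. He decodes a gate by checking whether his two measurements are equal.

Announcements now use a simpler signal. To send a bit, $u$ goes through all pairs $(b,\alpha)$. For a whole window he plays $\alpha$ if the bit is 1 and $b_u$ if it is 0, while the others play $b$. Every agent whose utility depends on $a_u$ can read the bit, and the types depend only on the bit. By interdependence, every nonempty proper set of agents has a member who can be read by an outsider. Announcements therefore reach everyone. Treat $N$ as a single group, with $u$ and $v$ adjacent in $\Gamma_N$ if anyone has a link on $\{u,v\}$.

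Each agent announces his links and his utilities, rounded to within $\eta=\delta/(8n)$. All agents compute the same distribution $\tilde q$, which maximizes rounded welfare subject to all rounded regrets being at most $2\eta$. Every true correlated equilibrium is feasible for this program. So $\tilde q$ has true regrets at most $4\eta$ and true welfare at least $W^*-2n\eta$.

Let $T=\lceil2nm^n/\delta\rceil$. Choose a table whose empirical distribution $\nu$ satisfies $\|\nu-\tilde q\|_1\le m^n/T$. Then $\nu$ has regrets at most $\delta$ and welfare at least $W^*-\delta$. The agents deal and play from its glued distribution $\mu$. The time needed is polynomial in $m^n,k,1/\delta$.

It remains to check that gluing changes neither payoffs nor regrets. By Möbius inversion,

$$U_l(a)=\sum_{I\subseteq N}f_{l,I}(a_I),\qquad f_{l,I}(a_I)=\sum_{X\subseteq I}(-1)^{|I\setminus X|}U_l(a_X,0_{-X}).$$

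If $I$ contains nonadjacent agents $u,v$, then $f_{l,I}$ is a signed sum of values $D_l(Q)$ for squares on $\{u,v\}$, so it vanishes. Only cliques remain, and each clique lies in a block. Hence $U_l(a)$ is a sum of functions that each depend on a single block. The same is true of

$$U_i(\phi(a_i),a_{-i})-U_i(a)=\sum_{I\ni i}\big[f_{i,I}(\phi(a_i),a_{I\setminus\{i\}})-f_{i,I}(a_I)\big].$$

By (2), $\mu$ and $\nu$ have the same payoffs and regrets.

Lemma 5 and the argument leading to (4) apply unchanged and give the bound on $R_i(t)$. Each $a(t)$ in the playing phase has law $\mu$, which gives the bound on welfare. ∎

### 4.3 Proof of Theorem 3

(a) Let $h$ be a possible history of profiles before period $t$. Agent $j$'s reports along $h$ are determined by $h$ and $U_j$. The event that $h$ occurs is therefore of the form $\bigcap_j\{\omega_j\in\Omega_j(h)\}$, where $\Omega_j(h)$ depends on the game only through $U_j$. Given $h$, the seeds are independent. So $a(t)$ has a product law $\pi=\bigotimes_j\pi_j(h)$, and $\pi_j(h)$ can be computed from $h$ and $U_j$.

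Since $U_i$ is injective, $\mathcal F_i(t)$ is generated by $\omega_i$ and $h$. Agent $i$'s posterior is thus $\pi_{-i}$, and

$$R_i(t)=\mathbf E\big[\max_\beta U_i(\beta,\pi_{-i})-U_i(\pi)\big]=\mathbf E\,\mathrm{reg}_i(\pi).$$

If these quantities tend to zero, every weak limit of the laws of $\pi$ is supported on Nash equilibria. This gives the last assertion.

(b) We use Theorem 2.2 of Babichenko and Rubinstein [BR16]. Two parties each hold the utilities of some of the agents of an $n$-agent two-action game. They must find a mixed profile at which at least a fraction $1-\epsilon$ of the agents have regret at most $\epsilon$. For some constant $\epsilon>0$, the bounded-error randomized communication complexity of this problem is at least $2^{\epsilon n}$.

Set $\epsilon_0=\epsilon^2/20$, and suppose that a rule and a time $t$ satisfy the hypothesis. Each party perturbs its agents' utilities by at most $\epsilon/8$ to remove ties. The parties simulate the first $t-1$ periods by exchanging $n$ bits per period. They then exchange the probabilities $\pi_j(h)$, rounded to within $\epsilon/(16n)$.

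By (a) and Markov's inequality, the expected fraction of agents with regret above $\epsilon/2$ at $\pi$ is at most $2\epsilon_0/\epsilon$. This fraction therefore exceeds $\epsilon$ with probability at most $1/10$. Perturbation and rounding together change each regret by less than $\epsilon/2$. The protocol thus solves the problem with $nt+O(n\log n)$ bits, and so $t\ge2^{\epsilon n/2}$ for large $n$. ∎

## 5 Conclusion

When payoffs are reported in sufficiently long batches, completely uncoupled agents can supply their own private correlation. In every game, they reach in polynomial time an approximate correlated equilibrium that holds in each period and relative to everything they have observed. In interdependent games with exact reports, they can also reach one that is nearly efficient.

The results have two main limitations. First, the rule is a designed protocol. It uses agent indices and a common start, and its running time is a polynomial of high degree. Whether a simple adaptive heuristic has the same guarantee is open. Second, conditional regret measures incentives within a period. A patient agent who deviates in order to learn the dealt profiles might profit later. Related manipulation is unavoidable for rules that select welfare-maximizing action profiles [SM26], and it remains to be determined how far it can be prevented here.
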